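# A Memory–Regret Tradeoff for Sparse Bandit Caching under Changing Popularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse bandit caching uses the knowledge that exactly $K$ of $M$ mappings are popular to make the regret of a size-$\gamma$ cache scale with $n=K-\gamma$ rather than $M$. We ask how much of this gain survives when popularity changes up to $L\ge1$ times in $T$ slots and the learner has $B$ bits of memory besides its cache. We assume that only cached mappings are observed, that exactly $K>\gamma$ mean rewards are positive at all times, that these are at least $a$, and that a fixed gap separates the best $\gamma$ from the rest. Put $W=n+M2^{-B/n}$. For $M\ge3K$ and $T\ge LM$, every policy has worst-case regret $\Omega\big(\sqrt{LT\min\{W/a^2,\,M/\ln(1/a)\}}\big)$. An algorithm with $B+O(\log T)$ bits, which knows the margins but not $L$, has regret $O\big(\sqrt{LT\min\{W/a^2,\,M\}}+L\gamma Ma^{-2}\ln^2T\big)$. Hence the optimal regret is $\Theta(\sqrt{LTW})$ when $a$ is fixed, $M\ge3K$, $T/L$ is polynomially large, $T\le2^n$, and $B$ exceeds a constant multiple of $\log T$. In this regime, removing the dependence on $M$ takes $n\log_2(M/n)-O(n)$ bits, and below that the regret grows exponentially in the number of missing bits per uncached popular mapping.**

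***Index Terms*—Sparse bandits, Mapping allocation, Switching regret, Memory lower bounds.**

## I. Introduction

A satellite can answer location queries quickly by caching popular mappings from identifiers to network addresses. The authors of [1] modelled the choice of these mappings as a bandit problem with $M$ arms and $\gamma$ plays per slot, in which exactly $K$ arms are known to have positive mean reward. Their algorithm, SULC, extends the single-play algorithm of [2], and the logarithmic term of their regret bound has $K-\gamma$ summands instead of $M-\gamma$.

Two features of a satellite motivate [1] but lie outside its analysis. First, coverage moves, so popularity changes. Second, storage is scarce, yet SULC keeps statistics for all $M$ mappings. We show that these two features together limit how far the replacement of $M$ by $K-\gamma$ can be carried.

For single-play bandits with $L$ changes, regret $\tilde O(\sqrt{LTM})$ was obtained in [3], and in [4] without knowledge of $L$. The authors of [5] proved that small stationary regret forces large regret after a change, so that a factor $\sqrt T$ is unavoidable even with constant gaps. It was shown in [6] that sparsity of adversarial loss vectors does not improve the rate $\sqrt{LTM}$. The authors of [7] exploited a known partition of the arms into classes. In our problem only a count is known, and the popular set itself moves.

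Memory has mostly been studied separately from such structure. In [8], a constant number of words was shown to give nearly optimal stationary regret. Tradeoffs for streams of arms appear in [9], and small-memory adversarial algorithms in [10]. Closest to our technique, the authors of [11] proved a joint lower bound on bits and batches by decoding a hidden set of good arms from the learner's sampling pattern. Our learner may adapt in every slot and revisit any arm.

Our contributions are as follows, under the margin assumptions of Section II.

1) We prove a regret lower bound for every $B$-bit policy, governed by $W=n+M2^{-B/n}$, where $n=K-\gamma$ (Theorem 1). It needs $M\ge3K$ and $T\ge LM$. It allows the policy a free clock, free randomness, and the use of its cache as additional memory.

2) We give an algorithm with $B+O(\log T)$ bits whose leading regret term matches this bound (Theorem 2). For a fixed gap, the match is within a constant when $W\le a^2M/\ln(1/a)$, and within $O(\sqrt{\ln(1/a)})$ otherwise.

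3) For fixed margins and the range of parameters in Corollary 1, we obtain the optimal rate $\Theta(\sqrt{LTW})$. With enough memory this is $\sqrt{LT(K-\gamma)}$, whereas uncertainty between $K$ and $K+1$ already forces $\sqrt{LTM}$. To our knowledge, neither this improvement nor its memory cost was known.

Several ingredients are borrowed. Our hard instance uses the exchange of a popular and an unpopular arm from [2], and the conflict between exploration and detection delay from [5]. The counting argument is related to guessing inequalities [12], compression arguments [13] and the simulator method [14]. The expression $M2^{-B/n}$ is familiar as the number of false positives of an optimal membership filter [15], [16], and our sketch is a counting version of the fingerprint filter of [16]. Tuning exploration by the number of restarts comes from [4].

Section II describes the model and Section III the objective. Section IV contains the bounds and the algorithm, Section V discusses them, and Section VI concludes. The lemmas are proved in the Appendix.

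## II. System Overview

### A. System Model

We consider one satellite and mappings $1,\dots,M$. Fix $1\le\gamma<K\le M$ and put $n=K-\gamma$. In slot $t$ the satellite caches a set $S_t$ of at most $\gamma$ mappings and observes their rewards only. Rewards lie in $[-1,1]$ and are independent across mappings and slots. The reward of mapping $m$ has mean $\mu_m(t)$.

Fix margins $0<a\le g\le1/4$. A mean vector is *admissible* if:

- exactly $K$ entries are positive, and each of these is at least $a$;
- the $\gamma$-th largest entry exceeds the next by at least $g$.

Mappings with positive mean are *popular*. The best $\gamma$ mappings form the set $\Gamma(t)$, and we call the other $n$ popular mappings *sentinels*. An *environment* has admissible mean vectors $\mu(1),\dots,\mu(T)$, fixed in advance, that change at most $L$ times. One change may alter any number of entries.

### B. Onboard memory

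A *$B$-bit policy* carries a state $\sigma_t\in\{0,1\}^B$ between slots and updates by

$$(\sigma_{t+1},S_{t+1})=F_t\big(\sigma_t,\ S_t,\ \text{rewards observed in slot }t,\ \omega\big).\tag{1}$$

Here $\omega$ is a random seed of unlimited length, which also determines $(\sigma_1,S_1)$. The maps $F_t$ are arbitrary. The cache is an unordered set, and neither it nor the clock counts towards $B$.

## III. Problem Formulation

### A. Regret

We compare the policy with the best cache of each slot:

$$Reg(T)=\sum_{t=1}^T\Big(\sum_{m\in\Gamma(t)}\mu_m(t)-\sum_{m\in S_t}\mu_m(t)\Big).\tag{2}$$

Each summand lies in $[0,2\gamma]$. Our bounds are expressed through

$$W=n+M2^{-B/n},\qquad V^-=\min\Big\{\frac W{a^2},\frac M{\ln(1/a)}\Big\},\qquad V^+=\min\Big\{\frac W{a^2},M\Big\}.\tag{3}$$

Throughout, $c$ denotes positive absolute constants and $C$ denotes constants that depend only on $g$. Their values may change between occurrences.

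### B. Problem Analysis

The following informal picture explains (3). Because $K$ is fixed, an unpopular mapping can become popular only if another ceases to be. The learner may therefore watch its cache and the sentinels instead of all $M$ mappings. To revisit the sentinels, it must remember where they are. With $B/n$ bits per sentinel it can narrow them down to about $W$ candidates, and checking one candidate takes about $a^{-2}$ observations. Checking all candidates once every $D$ slots costs $TW/(a^2D)$, while late detection costs $LD$. The best $D$ gives $\sqrt{LTW}/a$.

A lower bound must rule out every other use of the memory, such as joint encodings of the sentinels or remembering different sentinels at different times.

## IV. Regret under a Memory Constraint

### A. Lower bound

Assume $M\ge3K$ and let $M_0=\lfloor(M-\gamma)/2\rfloor$, so that $M_0\ge M/3\ge K$. Fix disjoint sets $\Gamma,U,J$ of sizes $\gamma,M_0,M_0$. Let $X$ be a uniformly random $n$-subset of $U$. All rewards take values $\pm1$.

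In the *base instance*, one member of $\Gamma$ has mean $1/2$ and the others have mean $1$. Members of $X$ have mean $a$, and all remaining mappings have mean $0$. A *swap at slot $t$* picks $i\in X$ and $j\in J$ uniformly, and from slot $t$ on sets their means to $0$ and $1$, respectively. Both vectors are admissible. After a swap, every slot without $j$ in the cache costs at least $1/2$.

Consider a $B$-bit policy over a period of $H\ge M$ slots. Its initial state and cache may be arbitrary, provided they are independent of the random choices of this period. A *probe* is one observation of a mapping outside $\Gamma$.

Fix a slot $t$. For each mapping in $U$, let $Z$ be the running sum of its rewards observed from slot $t$ on. The mapping is *opened* when $|Z|\ge1/a$ first holds. Up to and including that observation, the likelihood ratio of mean $a$ to mean $0$ for these rewards $x_1,x_2,\dots$ satisfies

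$$\prod_u(1+ax_u)\le e^{aZ}\le e^2.\tag{4}$$

Rank the members of $U$ by the slot in which they are opened. Break ties by index, and put those unopened by slot $H$ last, also by index. Write $\rho_i$ for the rank of $i$, and set $f(\rho)=\min\{\rho/a^2,M_0\}$.

The first lemma is the only place where the memory constraint is used.

**Lemma 1.** *In the base instance, for each $t$, with probability at least $7/8$, either $S_t\ne\Gamma$ or*

$$\frac1n\sum_{i\in X}f(\rho_i)\ge cV^-.\tag{5}$$

*Proof.* Given in Appendix A. □

**Lemma 2.** *In the base instance, for each $t$, the following holds with probability at least $7/8$. For every $\rho\ge1$, any interval of slots that starts at $t$ and contains $\rho$ openings contains at least $\rho/(26a^2)$ probes.*

*Proof.* Given in Appendix B. □

Thus a policy that is caching $\Gamma$ needs many probes to find a typical sentinel again. We now convert probes into regret. Let $R_0$, $R_1$ and $R_2$ be the expected regrets over the period with no swap, with a swap at a uniform slot in $\{1,\dots,\lceil H/2\rceil\}$, and with a swap at slot $1$, respectively.

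**Lemma 3.** *We have $R_2\ge M_0/6$. Moreover, if $Q:=16R_0+M_0<H/8$, then*

$$R_1\ge cHV^-/Q.\tag{6}$$

*Proof.* Given in Appendix C. □

**Theorem 1.** *Let $M\ge3K$, $L\ge1$ and $T\ge LM$. For every $B$-bit policy there is an environment with at most $L$ changes in which*

$$\mathbb E[Reg(T)]\ge c\big(\sqrt{LTV^-}+LM\big).\tag{7}$$

*Proof.* Put $R=R_0+R_1+R_2$. Lemma 3 gives $R\ge M/18$ and $Q\le16R$. If $Q<H/8$, then (6) gives $R^2\ge cHV^-$. Otherwise $R\ge H/128\ge\sqrt{HV^-}/128$, since $V^-\le M\le H$. In both cases $R\ge c(\sqrt{HV^-}+M)$.

Now use $\lceil L/2\rceil$ periods of length $H=\lfloor T/\lceil L/2\rceil\rfloor\ge M$, keeping the last mean vector in any leftover slots. In each period, independently draw a new $X$ and choose one of the three scenarios uniformly. There are at most $2\lceil L/2\rceil-1\le L$ changes. Conditionally on the past, each period contributes at least $c(\sqrt{HV^-}+M)$. Summing proves (7) on average over environments, and hence for one of them. □

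*Remark 1.* Suppose the number of popular mappings may be either $K$ or $K+1$. A swap can then leave $i$ unchanged. In Appendix C only the first probe of $j$ matters, Lemmas 1 and 2 are not needed, and $q$ may be replaced by $\rho'_j$. This gives (7) with $M$ in place of $V^-$, whatever the memory.

### B. Sketch-Aided Sentinel Caching

Our algorithm, Sketch-Aided Sentinel Caching (SASC), knows $M,K,\gamma,a,g,B$ and $T\ge M$. It first rounds each reward randomly to $\pm1$, preserving the mean. It keeps a candidate cache $\hat\Gamma$ and divides the other mappings into buckets of size at most $s$. Bucket $v$ has a count $n_v$, and the counts sum to $N$. There are two modes.

*Sketch mode* is used if $W\le a^2M$, which implies $2^{B/n}\ge16$. Fix a prime $P\in[M,2M]$ and set

$$\varepsilon=a,\qquad N=n,\qquad G=\lfloor n2^{B/n}/4\rfloor,\qquad s=\lceil P/G\rceil.$$

Mapping $m$ belongs to bucket $\lfloor((\alpha m+\beta)\bmod P)/s\rfloor$, where $\alpha\ne0$ and $\beta$ are uniform residues modulo $P$. There are at most $G$ buckets, and $n_v$ records the number of sentinels found in bucket $v$.

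*Scan mode* is used otherwise. Here $\varepsilon=g$, $N=M-\gamma$ and $s=1$. Each mapping outside $\hat\Gamma$ is a bucket with count $1$, so no counts are stored.

In sketch mode, $G\ge4n$ and $G\ge n2^{B/n}/5$, which gives $ns\le10W\le M$. Hence in both modes

$$Ns\le M,\qquad V:=Ns/\varepsilon^2\le CV^+.\tag{8}$$

To *estimate* a mapping is to average $\ell=\lceil900\varepsilon^{-2}\ln T\rceil$ fresh rewards from it. The estimate is *accurate* if its error is at most $\varepsilon/8$. When the mean is constant, Hoeffding's inequality bounds the probability of inaccuracy by $T^{-6}$. Put

$$\lambda=\gamma\ell,\qquad h=\lceil\log_2T\rceil+1,\qquad p_\kappa=\min\Big\{1,\ \lambda N\sqrt{\kappa/(VT)}\Big\}.\tag{9}$$

The algorithm also keeps an estimate $\hat\theta$ of the smallest mean in $\hat\Gamma$. The *level-$k$ test* of a mapping in bucket $v$ uses

$$x=2\varepsilon^{-1}\ln(2n_v4^k),\qquad y=\lceil128\varepsilon^{-2}\ln(2s4^k)\rceil.\tag{10}$$

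It observes the mapping up to $y$ times, forming partial sums $Z_1,Z_2,\dots$. It rejects as soon as $Z_u>u(\hat\theta-g/2)+x$ or, in sketch mode only, $Z_u<ua/2-x$. It accepts if neither occurs. Once $\hat\Gamma$ is chosen, any other mapping is observed by letting it temporarily replace one member of $\hat\Gamma$.

---

**Algorithm 1: SASC**

Run epochs $\kappa=1,2,\dots$. An *alarm* ends the current epoch immediately.

**Survey phase** (at the start of each epoch)

1. For each multiple $\tau$ of $g/2$ in $(0,1]$, estimate all $M$ mappings in turn. Stop at the first $\tau$ for which exactly $\gamma$ estimates are at least $\tau$, and let $\hat\Gamma$ consist of those mappings. If no $\tau$ works, raise an alarm.
2. In sketch mode, draw new $\alpha,\beta$ and clear the counts. Estimate each mapping outside $\hat\Gamma$, and increment its bucket's count if the estimate is at least $a/2$. Raise an alarm as soon as the total exceeds $n$, or if at the end $\sum_vn_v<n$ or $\sum_vn_v^2>2n$.

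Then repeat the following *cycle*.

**Hold phase**

3. Cache $\hat\Gamma$ for $\lambda$ slots and estimate its members in turn. Let $\hat\theta$ be the smallest estimate. If $\hat\theta<g/2$, raise an alarm.

**Audit phase** (entered with probability $p_\kappa$)

4. Choose bucket $v$ with probability $n_v/N$.
5. For $k=1,\dots,h$, apply the level-$k$ test to the members of $v$ in turn. End the audit as soon as $n_v$ members have been accepted within one level. If no level achieves this, raise an alarm.

---

### C. Performance analysis of SASC

An audit lasts at most $Y=Cs\varepsilon^{-2}\ln^2T$ slots. By (8), we can choose an integer $\Lambda\le CM\varepsilon^{-2}\ln^2T$ that exceeds each of $\lambda+NY$, $M\ell$, $V$ and the length of a survey.

Call a cycle *regular* if the means are constant during the $\Lambda$ slots from its start. For such a cycle, let $\Gamma$ be the optimal cache and put

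$$\theta=\min_{m\in\hat\Gamma}\mu_m,\qquad r=|\Gamma\setminus\hat\Gamma|.$$

A *witness* is a mapping outside $\hat\Gamma$ whose mean is below $\theta$ and, in sketch mode, positive. Bucket $v$ is *deficient* if it has fewer than $n_v$ witnesses.

**Lemma 4.** *Consider a regular cycle whose Hold estimates are accurate.*

*(i) If $\theta>0$, the counts of the deficient buckets sum to at least $r$.*

*(ii) An audit of a deficient bucket raises an alarm with probability at least $5/6$.*

*(iii) If $r=0$, an audit of a non-deficient bucket $v$ raises an alarm with probability at most $4^{-h}$, and its expected length is at most $Cn_vs/\varepsilon^2$.*

*Proof.* Given in Appendix D. □

By (i) and (ii), the rate of alarms grows in proportion to the number of wrong entries in the cache. This keeps $\gamma$ out of the leading regret term.

**Lemma 5.** *Conditionally on the past, the expected regret of a regular cycle in epoch $\kappa$ is at most*

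$$C\,\frac{p_\kappa V}{N}+C\Big(\frac{\lambda N}{p_\kappa}+\gamma\Lambda\Big)\,\mathbb P\{\text{the cycle raises an alarm}\}+2\gamma\Lambda T^{-5}.\tag{11}$$

*Proof.* Given in Appendix E. □

**Lemma 6.** *The number $\bar\kappa$ of epochs started by slot $T$ satisfies $\mathbb E[\bar\kappa]\le2(L+1)$.*

*Proof.* Given in Appendix F. □

**Theorem 2.** *Let $T\ge M$. In every environment with at most $L$ changes, SASC satisfies*

$$\mathbb E[Reg(T)]\le C\sqrt{(L+1)TV^+}+C(L+1)\gamma Ma^{-2}\ln^2T.\tag{12}$$

*Proof.* Keep the means constant after slot $T$ and let the last cycle finish. This can only increase the regret. Surveys cost at most $2\gamma\Lambda\bar\kappa$. Irregular cycles lie within $\Lambda$ slots of a change, so they cost at most $4\gamma\Lambda L$.

Now sum (11) over the regular cycles, of which there are at most $\min\{T,\,T/\lambda+1\}$. The last terms total at most $2\gamma\Lambda$. Since $p_\kappa V/N\le\min\{V,\lambda\sqrt{\bar\kappa V/T}\}$, the first terms total at most $C(\sqrt{\bar\kappa VT}+V)$.

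In expectation, each alarm probability may be replaced by the indicator of that alarm. Each epoch has at most one alarm, and $\lambda N\le\gamma\Lambda$. The middle terms therefore contribute at most the expectation of

$$C\sum_{\kappa\le\bar\kappa}\Big(\sqrt{VT/\kappa}+2\gamma\Lambda\Big)\le C\big(\sqrt{\bar\kappa VT}+\gamma\Lambda\bar\kappa\big).$$

Lemma 6, Jensen's inequality and (8) give (12). □

### D. Memory analysis of SASC

In sketch mode, the counts form a vector of at most $G$ nonnegative integers with sum at most $n$. The number of such vectors is at most

$$\binom{G+n}{n}\le\Big(\frac{e(G+n)}n\Big)^n\le\Big(\frac{5e}{16}\,2^{B/n}\Big)^n\le2^B.$$

The cache itself holds $\hat\Gamma$, with one register for a displaced member. In Step 1, it holds up to $\gamma-1$ of the mappings that have passed the threshold, and a register holds one more. If a further mapping passes, that value of $\tau$ has failed. All estimates and tests run one at a time. They need a constant number of integer registers, each of magnitude $O(T)$. Thus SASC uses at most $B+C_0\log_2T$ bits, for an absolute constant $C_0$.

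**Corollary 1.** *Let $M\ge3K$, $L\ge1$, $2\le T\le2^n$, $B\ge C_0\log_2T$ and $TV^+\ge L\gamma^2M^2a^{-4}\ln^4T$. The least worst-case expected regret $\mathcal R$ of a $B$-bit policy satisfies*

$$c\sqrt{LTV^-}\le\mathcal R\le C\sqrt{LTV^+}.$$

*In particular, for fixed $a$ and $g$,*

$$\mathcal R=\Theta\Big(\sqrt{LT\big(K-\gamma+M\,2^{-B/(K-\gamma)}\big)}\Big).\tag{13}$$

*For fixed $g$ and $W\le a^2M/\ln(1/a)$, we have $\mathcal R=\Theta(\sqrt{LTW}/a)$ uniformly in $a$.*

*Proof.* Since $V^+\le M$, the last hypothesis implies $T\ge LM$, so Theorem 1 applies. For the upper bound, reserve the registers and run SASC with the remaining bits. As $\log_2T\le n$, this multiplies $W$ by at most $2^{C_0}$. The last hypothesis also makes the second term of (12) at most $C\sqrt{LTV^+}$. □

## V. Numerical Example and Discussions

By (13), regret $O(\sqrt{LTn})$ is attainable in the regime of Corollary 1, with fixed margins, exactly when $B\ge n\log_2(M/n)-O(n)$. Up to $O(n)$ bits, this is the space needed to list the sentinels.

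Table I evaluates the factor $\sqrt{W/n}$ by which limited memory inflates the rate. It uses the values $K=200$ and $\gamma=100$ from [1]. The entries are computed from (3), omit the constants in (13), and are not simulation results.

**TABLE I. The factor $\sqrt{W/n}$ for $n=100$**

| Bits per sentinel, $B/n$ | 0 | 4 | 8 | 12 | 16 |
|---|---|---|---|---|---|
| $M=10^3$ | 3.3 | 1.3 | 1.0 | 1.0 | 1.0 |
| $M=10^6$ | 100.0 | 25.0 | 6.3 | 1.9 | 1.1 |

A constant factor in memory can change the exponent of the regret. Take $\gamma=L=1$, $n=\sqrt M$, $T=M^3$ and $B=\lceil\delta n\log_2M\rceil$, with fixed margins and fixed $0<\delta\le1/2$. Then $\mathcal R=\Theta(M^{(1-\delta)/2}\sqrt T)$.

Two gaps remain between (7) and (12). When $W>a^2M/\ln(1/a)$, the leading terms can differ by a factor of order $\sqrt{\ln(1/a)}$. The additive terms differ by a factor $\gamma a^{-2}\ln^2T$, so short horizons are not settled. The lower bound also relies on the feedback model of [1], in which uncached mappings are not observed.

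## VI. Conclusions

We have bounded how far the sparsity gain of [1] extends to changing popularity and limited onboard memory. With fixed margins and in the range of Corollary 1, the effective number of mappings is $K-\gamma+M2^{-B/(K-\gamma)}$. No use of $B$ bits improves on this by more than a constant factor, and a hashed count of the uncached popular mappings attains it.

## Appendix

We use Hoeffding's lemma and inequality, and Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z>0$ with probability at most $1/z$.

### A. Proof of Lemma 1

Condition on the seed $\omega$. We first show that every $n$-set $I\subseteq\{1,\dots,M_0\}$ satisfies

$$\mathbb P\big\{S_t=\Gamma,\ \{\rho_i:i\in X\}=I\big\}\le2^Be^{2n}\Big/\binom{M_0}n.\tag{14}$$

For a state $\sigma$ and an $n$-set $\xi\subseteq U$, let $\mathbb P_{\xi,\sigma}$ be the law of slots $t,\dots,H$ when $X=\xi$ and the policy starts slot $t$ from $(\sigma,\Gamma)$. By (1), this law does not otherwise depend on the past. Let $E_\xi$ be the event that the mappings with ranks in $I$ are exactly those of $\xi$. The left side of (14) is at most

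$$\binom{M_0}n^{-1}\sum_\sigma\sum_\xi\mathbb P_{\xi,\sigma}(E_\xi).$$

Define an auxiliary law $\mathbb Q_{I,\sigma}$ by running the policy from the same start with the following rewards. Mappings outside $U$ have their base means. Each member of $U$ has mean $0$ until it is opened. Afterwards it has mean $a$ if its rank belongs to $I$, and mean $0$ otherwise. This is well defined, because a rank is known at the end of the opening slot. The law does not depend on $\xi$.

On a trajectory in $E_\xi$, the two laws differ only in the rewards of members of $\xi$ up to their opening, or up to slot $H$ if they are never opened. Hence (4) gives $\mathbb P_{\xi,\sigma}(E_\xi)\le e^{2n}\mathbb Q_{I,\sigma}(E_\xi)$. The events $E_\xi$ are disjoint and there are $2^B$ states, so (14) follows.

Next we count sets of small ranks. Let

$$w=\min\Big\{\frac{M_0}{4\ln(1/a)},\ \frac{M_02^{-B/n}}{16e^4a^2}\Big\}.$$

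With $z=M_0/w\ge4\ln(1/a)$, we have $M_0e^{-z}=wze^{-z}\le we^{-z/2}\le a^2w$. Therefore

$$\sum_{\rho=1}^{M_0}e^{-f(\rho)/w}\le\sum_{\rho\ge1}e^{-\rho/(a^2w)}+M_0e^{-z}\le2a^2w.$$

The number of sets $I$ with $\sum_{\rho\in I}f(\rho)\le nw$ is thus at most

$$\sum_I\exp\Big(n-\sum_{\rho\in I}f(\rho)/w\Big)\le\frac{(2ea^2w)^n}{n!}.$$

Combining this with (14) and $n!\binom{M_0}n\ge(M_0/e)^n$ yields

$$\mathbb P\Big\{S_t=\Gamma,\ \frac1n\sum_{i\in X}f(\rho_i)\le w\Big\}\le\Big(\frac{2e^42^{B/n}a^2w}{M_0}\Big)^n\le\frac18.$$

Finally, the ranks are distinct, $f$ is nondecreasing, and $f(k)\ge(k/n)f(n)$ for $k\le n$. So the average in (5) is always at least $f(n)/2$. Since $\max\{w,f(n)/2\}\ge cV^-$, the lemma follows.

### B. Proof of Lemma 2

Condition on $X$ and on the history before slot $t$. List the subsequent probes of unopened members of $U$ in time order, ordering those within a slot by index. Let $\Phi_q$ be the sum of $a^2Z^2$ over $U$ after $q$ such probes, with each $Z$ frozen at opening.

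A probe with reward $x$ changes $\Phi$ by $a^2(2Zx+1)$. Since $|Z|<1/a$ beforehand, this increment has conditional mean at most $3a^2$ and lies in an interval of length at most $4a$. By Hoeffding's lemma, $\exp(5\Phi_q-65a^2q)$ is a supermartingale.

By Ville's inequality, with probability at least $1-e^{-5/2}>7/8$ we have $\Phi_q<13a^2q+1/2$ for all $q$. After $\rho$ openings, $\Phi_q\ge\rho$. Hence $q\ge(\rho-1/2)/(13a^2)\ge\rho/(26a^2)$.

### C. Proof of Lemma 3

*The bound on $R_2$.* Couple the run with a reference run in which both $i$ and $j$ have mean $0$. The two runs choose the same caches up to and including the first slot in which $j$ is cached.

Order $J$ by first probe in the reference run, breaking ties by index and putting unprobed mappings last. This order is independent of $j$. With probability at least $1/2$, at least $\lfloor M_0/2\rfloor\ge M_0/3$ mappings precede $j$. On that event there are two possibilities. Either $j$ is never cached, at cost at least $H/2\ge M_0/3$, or all its predecessors are probed, at cost at least $1$ each. Thus $R_2\ge M_0/6$.

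*The bound on $R_1$.* Run the base instance, and draw $t,i,j$ as for a swap without applying it. Let $d_u=|\Gamma\setminus S_u|$. Slot $u$ contains at most $d_u$ probes and costs at least $d_u/4$. By Markov's inequality, $\sum_ud_u\le Q$ with probability at least $3/4$.

Call a slot $u$ *busy* if, for some $u'\in[u,H]$,

$$d_u+\dots+d_{u'}>8Q(u'-u+1)/H.$$

Select such an interval for the first busy slot, then for the first busy slot beyond that interval, and so on. These intervals are disjoint and cover all busy slots. If $\sum_ud_u\le Q$, their total length is at most $H/8$. Hence $t$ is non-busy with probability at least $1/2$. In that case $d_t\le8Q/H<1$, so $S_t=\Gamma$.

By Lemmas 1 and 2, there is therefore an event $\mathcal G$ of probability at least $1/4$ on which $t$ is non-busy, (5) holds, and the conclusion of Lemma 2 holds. This event does not involve $i$ or $j$.

Let $\rho'_j$ be the rank of $j$ when $J$ is ordered by first probe from slot $t$ on, with the same conventions as above. Let $t+D$ be the first slot from $t$ on in which $i$ is opened or $j$ is probed. If there is none, put $D=H-t+1$. Define

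$$q=\frac{f(\rho_i)\,\rho'_j}{26M_0}\le\min\Big\{\frac{\rho_i}{26a^2},\ \rho'_j\Big\}\le Q.$$

We claim that $D\ge qH/(16Q)$ on $\mathcal G$. If there is no such slot, then $D\ge H/2$, which suffices. Otherwise $D\ge1$, because slot $t$ has no probe, and slots $t,\dots,t+D$ contain at least $q$ probes. As $t$ is non-busy,

$$q\le8Q(D+1)/H\le16QD/H.$$

The average of $\rho'_j$ over $j$ is at least $M_0/2$. Averaging over $i$ and using (5) gives $\mathbb E_{\rm base}[D]\ge cHV^-/Q$.

Now fix $X,t,i,j$ and $u\ge1$. The event $\{D\ge u\}$ is determined by the slots before $t+u$. On it, $j$ is not probed and $i$ is not opened in slots $t,\dots,t+u-1$. By (4),

$$\mathbb P_{\rm swap}\{D\ge u\}\ge e^{-2}\,\mathbb P_{\rm base}\{D\ge u\}.$$

Under the swap the regret is at least $D/2$. Summing over $u$ and averaging proves (6).

### D. Proof of Lemma 4

*(i)* Assume $r\ge1$. Then $\hat\Gamma$ contains a mapping outside $\Gamma$, so the $r$ members of $\Gamma\setminus\hat\Gamma$ have means above $\theta$ and are not witnesses. In scan mode, each forms a deficient bucket. In sketch mode, $\theta>0$ means that exactly $n$ popular mappings lie outside $\hat\Gamma$. There are thus at most $n-r$ witnesses, while the counts sum to $n$. The total shortfall is at least $r$, and a bucket's shortfall is at most its count.

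*(ii)* A non-witness has mean at least $\theta$ or, in sketch mode, at most $0$. Its mean lies at least $\varepsilon/4$ beyond the slope of one rejection boundary. To survive $u\ge8x/\varepsilon$ observations, its sum must deviate from its expectation by at least $u\varepsilon/8$ in a given direction. This has probability at most $\exp(-u\varepsilon^2/128)$.

Since $n_v\le s$, we have $y\ge8x/\varepsilon$. Hence a non-witness is accepted at level $k$ with probability at most $4^{-k}/(2s)$, and its test has expected length at most $C\varepsilon^{-2}(k+\ln n_v)$. A deficient bucket avoids an alarm only if some non-witness is accepted. This has probability at most $\sum_{k\ge1}4^{-k}/2=1/6$.

*(iii)* When $r=0$, a witness has mean at most $\theta-g$ and, in sketch mode, at least $a$. Its mean lies at least $\varepsilon/4$ inside each boundary slope. Hoeffding's lemma with parameter $\varepsilon/2$ and Ville's inequality bound its rejection probability by $2e^{-\varepsilon x/2}=4^{-k}/n_v$.

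Level $k$ fails only if one of the first $n_v$ witnesses is rejected. This has probability at most $4^{-k}$, which at $k=h$ gives the alarm bound.

Each tested witness is accepted with probability at least $3/4$, so at most $4n_v/3$ witnesses are tested per level in expectation. Once reached, level $k$ therefore has expected length at most

$$C\varepsilon^{-2}\big[s(k+\ln n_v)+n_v(k+\ln s)\big]\le Ck\,n_vs/\varepsilon^2.$$

It is reached with probability at most $4^{-(k-1)}$. Summing over $k$ completes the proof.

### E. Proof of Lemma 5

Some Hold estimate is inaccurate with probability at most $\gamma T^{-6}\le T^{-5}$, and a cycle costs at most $2\gamma\Lambda$. This gives the last term of (11).

Condition now on accurate Hold estimates. Write $A$ for the conditional alarm probability and $p=p_\kappa$. If the Hold phase raises an alarm, then $A=1$ and the cost is at most $2\gamma\Lambda$. Otherwise $\theta\ge g/2-\varepsilon/8>0$, and there are two cases.

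If $r\ge1$, Lemma 4(i) and (ii) give $A\ge5pr/(6N)$. A Hold slot costs at most $2r$, and an Audit slot at most $2(r+1)\le4r$. The expected regret is at most

$$r(2\lambda+4pY)\le\frac65A\Big(\frac{2\lambda N}p+4NY\Big),$$

and $NY\le\Lambda$.

If $r=0$, the Hold phase costs nothing and an Audit slot costs at most $2$. A deficient bucket is audited with probability at most $6A/5$, which contributes at most $12AY/5$. By Lemma 4(iii) and $\sum_vn_v^2\le2N$, the other buckets contribute at most

$$2p\sum_v\frac{n_v}N\cdot\frac{Cn_vs}{\varepsilon^2}\le\frac{CpV}N.$$

Averaging over the Hold estimates proves (11).

### F. Proof of Lemma 6

The changes divide $\{1,\dots,T\}$ into at most $L+1$ stationary segments. Call an epoch *long* if it contains the last slot of a segment. There are at most $L+1$ long epochs, so it suffices to show that each started epoch is long with conditional probability at least $1/2$.

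Consider the segment in which the epoch starts. With probability at least $1-T^{-5}$, all the epoch's estimates completed within this segment are accurate. Accurate estimates place every member of $\Gamma$ above every other mapping, so Step 1 can only return $\Gamma$. They also leave an interval of separating thresholds of length at least $3g/4$ inside $(0,1]$, so some $\tau$ succeeds. Step 2 then counts exactly the sentinels.

In sketch mode, two distinct mappings hash to a uniform pair of distinct residues. They share a bucket with probability at most $(s-1)/(P-1)\le1/G\le1/(4n)$. The true sentinel counts therefore satisfy $\mathbb E\sum_vn_v(n_v-1)\le n/4$. By Markov's inequality, $\sum_vn_v^2>2n$ with probability at most $1/4$.

After a correct survey, $\theta\ge g$ and no bucket is deficient. An accurate Hold phase raises no alarm. By Lemma 4(iii), applied with the means frozen at their current values, the at most $T$ audits raise an alarm within the segment with total probability at most $T4^{-h}\le1/(4T)$.

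The epoch therefore ends before the last slot of the segment with probability at most $T^{-5}+1/4+1/(4T)<1/2$.

## References

[1] H. He, C. Qin, S. Chen, X. Jiang, J. Yang, and L. Hanzo, "Sparse bandit learning based location management for space-ground integrated networks," *IEEE Trans. Veh. Technol.*, 2023.

[2] J. Kwon, V. Perchet, and C. Vernade, "Sparse stochastic bandits," in *Proc. COLT*, 2017.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[4] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

[5] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415, 2008.

[6] K. Zheng, H. Luo, I. Diakonikolas, and L. Wang, "Equipping experts/bandits with long-term memory," arXiv:1905.12950, 2019.

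[7] O. Levy, N. Touitou, and A. Rosenberg, "Nonstationary multi-armed bandits with heterogeneous arm classes," arXiv:2611.37460, 2026.

[8] D. Liau, E. Price, Z. Song, and G. Yang, "Stochastic multi-armed bandits in constant space," in *Proc. AISTATS*, 2018.

[9] A. Agarwal, S. Khanna, and P. Patil, "A sharp memory-regret trade-off for multi-pass streaming bandits," arXiv:2205.00984, 2022.

[10] X. Xu and Q. Zhao, "Memory-constrained no-regret learning in adversarial bandits," arXiv:2002.11804, 2020.

[11] R. Huang, Z. Lyu, X. Zhu, and Z. Huang, "Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits," arXiv:2603.13742, 2026.

[12] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, 1994.

[13] R. Gennaro and L. Trevisan, "Lower bounds on the efficiency of generic cryptographic constructions," in *Proc. IEEE FOCS*, 2000.

[14] M. Simchowitz, K. Jamieson, and B. Recht, "The simulator: Understanding adaptive sampling in the moderate-confidence regime," in *Proc. COLT*, 2017.

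[15] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, vol. 13, no. 7, pp. 422–426, 1970.

[16] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, "Exact and approximate membership testers," in *Proc. ACM STOC*, 1978.
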